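# Nearly Lossless Clustering of Histories in Decentralized POMDPs with Smoothed Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering observation histories makes planning in decentralized partially observable Markov decision processes (Dec-POMDPs) much cheaper. Oliehoek, Whiteson and Spaan proved that histories with identical beliefs can be merged at no cost. When beliefs are only close, the known guarantees are linear in their distance, and for worst-case rewards this order is unavoidable. We prove faster rates for *smoothed* rewards, in which actions carry random, stage-dependent bonuses of bounded density. For bounded returns and a clustering rule fixed before the bonuses are drawn, reclustering at every stage with total variation threshold $\delta$ loses $O(\delta^2)$ in expectation. A Kullback–Leibler threshold $\kappa$ loses $O(\kappa)$ with reclustering and $O(\kappa^{2/3})$ when clusters are carried forward, compared with order $\kappa^{1/2}$ in the worst case. These exponents are optimal, and the constants do not depend on the number of states or observations. At threshold zero we recover the lossless clustering theorem for every reward function.

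**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized POMDPs, history clustering, smoothed analysis

## 1. INTRODUCTION

An agent acting under uncertainty has to decide how much of its past is worth distinguishing. In a team the question is harder, since an observation carries information about the teammates as well as the world. The Dec-POMDP is the standard model of such a team. Solving it over a finite horizon is NEXP-complete [3], and successful planners rely on treating many histories as one.

Emery-Montemerlo et al. [7] clustered histories heuristically. Oliehoek, Whiteson and Spaan [15, Theorem 5] showed that nothing is lost when the merged histories are *probabilistically equivalent* (PE), meaning that they induce the same belief over the state and the other agents' histories. Later planners build on this theorem and its variants [14, 4, 11]. Since exact equality is a demanding test, [15] proposed merging histories whose Kullback–Leibler (KL) divergence is small. That paper also suggested that lossy clusters might better be rebuilt at every stage than *bootstrapped* from the previous one. It left both matters open.

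The general guarantees for lossy compression that we know of are of first order. Dibangoye et al. [5] and Kao and Subramanian [10] bound the loss linearly in their respective approximation errors. For single-agent belief simplification, a KL error enters through its square root [13].

In this paper, we show that first-order loss requires a coincidence: the team must be nearly indifferent between actions on a large share of its histories. Random action bonuses make this unlikely. We use one bonus per agent, stage and action, shared by all states and histories. For bounded returns, bonuses of bounded density, and a rule chosen before the draw, the expected loss has the following orders.

| Threshold within a cluster | Worst-case rewards | Smoothed, reclustered | Smoothed, bootstrapped |
|---|---|---|---|
| total variation $\delta$ | $\delta$ | $\delta^2$ | $\delta$ |
| KL divergence $\kappa$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{2/3}$ |
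| log-likelihood ratio $\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^2$ |

We prove that every exponent in the table is optimal. No assumption is made on the transitions or observations.

Several ingredients come from elsewhere. That a little information often has no first-order value goes back to Radner and Stiglitz [16]. Fast rates under an assumed margin condition are known in classification [1] and reinforcement learning [8, 9], and our exponent $2/3$ parallels the $L^2$ comparison inequality of [1]. Random perturbation is the basis of smoothed analysis [17]. It has been used to separate the best solution from the runner-up in discrete optimization [2] and in MDPs [12], where the guaranteed gap shrinks with the number of states. Here the corresponding number of histories is exponential. We therefore bound the total probability of near ties, allowing all agents to adapt their policies to the perturbation.

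## 2. THE SMOOTHED DEC-POMDP MODEL

A Dec-POMDP has $n$ agents, finite sets of states $\mathcal S$, actions $\mathcal A_i$ and observations $\mathcal O_i$, and an initial state distribution. Its dynamics are $T(s'|s,a)$ and $O(o|a,s')$, and its reward is $R(s,a)$. The stages are $0,\dots,h-1$. A joint policy $\pi$ maps each agent's observation histories to its actions. We write $\varphi^t$ for its restriction to the stages before $t$. A *continuation* at stage $t$ is one agent's policy tree for the stages $t,\dots,h-1$.

A *bonus vector* $\xi$ has an entry $\xi_k$ for each triple $k=(t,i,a)$ with $a\in\mathcal A_i$. It changes the stage-$t$ reward to
$$R(s,a)+\sum_i\xi_{(t,i,a_i)}.$$
Let $V_\xi(\pi)$ be the resulting expected total reward, and let $V^*(\xi)=\max_\pi V_\xi(\pi)$.

Each agent has one designated *default* action. Let $I$ be the set of triples with a non-default action, and let $K=\max_i|\mathcal A_i|-1\ge1$. Then $|I|\le nhK$.

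**Definition 1.** The vector $\xi$ has *range $D$* if, for every $t$, the total rewards over stages $t,\dots,h-1$ of any two feasible trajectories differ by at most $D$. A random $\xi$ is *$(\lambda,D)$-smooth* if it almost surely has range $D$, and each $\xi_k$ with $k\in I$ has a conditional density at most $\lambda$ given all other entries.

For example, if $R\in[0,1]$ and the bonuses are independent and uniform on $[0,\eta]$ with $\eta\le1/n$, then $\lambda=1/\eta$ and $D=2h$ will do.

We write $\mathrm{TV}(b,\nu)=\frac12\|b-\nu\|_1$. If a function takes values in an interval of length $D$, its expectations under $b$ and $\nu$ differ by at most $D\cdot\mathrm{TV}(b,\nu)$.

## 3. CLUSTERING VIA BAYESIAN GAMES

Once $\varphi^t$ is fixed, stage $t$ is a Bayesian game in which each agent holds a private *type* $\theta_i$. A type of positive probability has the belief
$$b_{\theta_i}(s,\theta_{\ne i})=P(s,\theta_{\ne i}\mid\theta_i,\varphi^t).$$

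A *clustering rule* assigns to each $\varphi^t$ a partition of every agent's types. Types of probability zero are kept as singletons. There are two kinds of rule.

- In a *fresh* rule, which reclusters from scratch, the types are the full observation histories.
- In a *bootstrapped* rule, a type is a pair consisting of the agent's previous cluster and its new observation. At stage $0$ each agent has one type.

A policy *conforms* to the rule if, at every stage, each agent's action depends only on its cluster. The *loss* of the rule is
$$L(\xi)=V^*(\xi)-\max_{\pi\text{ conforming}}V_\xi(\pi).$$

Except in Theorem 8, the rule is fixed before $\xi$ is drawn. This is automatic for rules that look only at beliefs. The planner knows $\xi$, so its past policy, and hence the clusters it encounters, may depend on $\xi$.

## 4. NEARLY LOSSLESS CLUSTERING

We first relax the PE criterion and examine how the relaxation behaves over time. We then bound the cost of clustering by it.

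### 4.1 Approximate Equivalence Criterion

**Criterion 1 (Approximate PE).** *Two types with beliefs $b,\nu$ are $(\varepsilon,\delta)$-PE if, for every event $B$,*
$$b(B)\le e^\varepsilon\nu(B)+\delta\quad\text{and}\quad\nu(B)\le e^\varepsilon b(B)+\delta .$$
*A rule is $(\varepsilon,\delta)$-PE if, after every conforming past policy, this holds for any two types that it merges.*

*Remark 1.* The case $(0,0)$ is PE. The case $(0,\delta)$ is a total variation threshold, and $(\varepsilon,0)$ is a log-likelihood ratio threshold. The two-parameter form is borrowed from differential privacy, where devices like Lemma 2 are standard [6].

Call two nonnegative measures *$\varepsilon$-proportional* if $l\nu\le b\le le^{2\varepsilon}\nu$ for some $l>0$. This relation survives any further observation, however unlikely. It replaces the propagation of PE to identical extensions used in [15].

**Lemma 1 (Propagation).** *If two measures are $\varepsilon$-proportional, they remain so after applying a common nonnegative linear map, and after normalization. Two $\varepsilon$-proportional probability distributions are within total variation $\varepsilon/2$.*

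**Lemma 2 (Clipping).** *If $b,\nu$ are $(\varepsilon,\delta)$-PE, there is a distribution $\tilde b$ that is $\varepsilon$-proportional to $\nu$ and has $\mathrm{TV}(b,\tilde b)\le\delta$.*

**Lemma 3 (KL thresholds).** *If $\mathrm{KL}(b\|\nu)\le\kappa$, then $b,\nu$ are $(\varepsilon,\kappa+\kappa/\varepsilon)$-PE for every $\varepsilon>0$.*

These three elementary facts are proved in the appendix.

### 4.2 Proof of Nearly Lossless Clustering

We impose the clustering on one agent and one stage at a time, and let the team reoptimize after each step. Lemma 4 shows that near ties are rare at each of these constrained optima. Lemma 5 turns this into a bound for one step, and Theorem 6 adds up the steps.

An *objective* is a function of the form
$$W_\xi(\pi)=W_0(\pi)+\sum_k\xi_k\,m_k(\pi),\qquad 0\le m_k(\pi)\le1 .$$
The true value $V$ is an objective: $m_{(t,i,a)}$ is the probability that agent $i$ plays $a$ at stage $t$.

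**Definition 2.** Let $\Pi$ be a set of joint policies that does not depend on $\xi$. Agent $i$ is *free at stage $\tau$* in $(\Pi,W)$ if the following holds for each $\pi\in\Pi$. There are disjoint sets $v$ of its stage-$\tau$ histories, called *nodes*, with weights $p(v)>0$ summing to one and payoff functions $U_\xi(v,\cdot)$. The policy uses a single continuation $q_v$ on each node. Replacing the $q_v$ by arbitrary continuations $q'_v$

1. gives another policy in $\Pi$;
2. changes $W_\xi$ by $\sum_vp(v)\,[U_\xi(v,q'_v)-U_\xi(v,q_v)]$;
3. changes $m_{(\tau,i,a)}$ by the change in the total weight of the nodes that play $a$.

Let $F(\xi)=\max_{\pi\in\Pi}W_\xi(\pi)$, and let $\pi$ be the first maximizer in some fixed order. Each $q_v$ then maximizes $U_\xi(v,\cdot)$. The *regret* of action $a$ at $v$ is
$$U_\xi(v,q_v)-\max_{q\text{ starting with }a}U_\xi(v,q).$$
A node is *$r$-tied* if an action other than the one played has regret at most $r$. Let $M_r$ be the total weight of the $r$-tied nodes. With $\mathbf 1_k$ the $k$-th unit vector, define
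$$\Delta_{k,z}G(\xi)=G(\xi+z\mathbf 1_k)+G(\xi-z\mathbf 1_k)-2G(\xi).$$

**Lemma 4 (Near ties are rare).** *Let agent $i$ be free at stage $\tau$ in $(\Pi,W)$, and let $r>0$. Then $M_r\le\sum_kM_{r,k}$, where $k$ ranges over the triples $(\tau,i,a)\in I$, for nonnegative numbers $M_{r,k}$ satisfying*
$$(z-r)M_{r,k}\le\Delta_{k,z}G(\xi)+2\,[G(\xi)-F(\xi)]\tag{1}$$
*for every $z>r$ and every function $G\ge F$. If $\xi$ is $(\lambda,D)$-smooth, then $\mathbb E M_r\le4K\lambda r$.*

PROOF. Fix $k=(\tau,i,a)$. Let $M^+$ be the weight of the nodes that do not play $a$, but where $a$ has regret at most $r$. Let $M^-$ be the weight of the $r$-tied nodes that play $a$. Put $M_{r,k}=M^++M^-$. A tie involves two actions, at least one of them non-default, so $M_r\le\sum_kM_{r,k}$.

Switch the nodes counted in $M^+$ to their best continuations starting with $a$. This lowers $W_\xi$ by at most $rM^+$ and raises $m_k$ by $M^+$. Hence
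$$G(\xi+z\mathbf 1_k)\ge F(\xi)+z\,m_k(\pi)+(z-r)M^+ .$$
Switching instead the nodes counted in $M^-$ away from $a$ gives
$$G(\xi-z\mathbf 1_k)\ge F(\xi)-z\,m_k(\pi)+(z-r)M^- .$$
Adding the two inequalities yields (1).

Now take $G=F$ and fix all entries except $x=\xi_k$. As a function of $x$, $F$ is a maximum of finitely many affine functions with slopes in $[0,1]$. It is therefore an affine function plus $\sum_jc_j(x-x_j)_+$, with $c_j\ge0$ and $\sum_jc_j\le1$. Consequently
$$\Delta_{k,z}F=\sum_jc_j\,(z-|x-x_j|)_+ .\tag{2}$$
The integral of (2) over $x\in\mathbb R$ is at most $z^2$, so $\mathbb E\,\Delta_{k,z}F\le\lambda z^2$. With $z=2r$, (1) gives $\mathbb EM_{r,k}\le4\lambda r$. There are at most $K$ indices $k$. □

**Lemma 5 (Cost of commitment).** *Let agent $i$ be free at stage $\tau$ in $(\Pi,W)$. Let $\Pi'\subseteq\Pi$ have optimal value $F'$, and let $r\ge0$. Suppose that, for every $\xi$ of range $D$, the maximizer can be moved into $\Pi'$ as follows: each node gets an action of regret at most $r$ and a best continuation starting with it, and any other changes leave $W_\xi$ unchanged. Then $F-F'\le rM_r\le r$ for such $\xi$. If $\xi$ is $(\lambda,D)$-smooth, then*
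$$\mathbb E[F-F']\le4K\lambda r^2 .$$

PROOF. A node that keeps its action loses nothing. A node $v$ that changes its action is $r$-tied and loses at most $r\,p(v)$. For $r>0$ apply Lemma 4. For $r=0$ nothing is lost. □

**Theorem 6 (Nearly lossless clustering).** *Consider any finite Dec-POMDP and any clustering rule that does not depend on $\xi$.*

*(a) If the rule is $(0,\delta)$-PE, then $L(\xi)\le2nhD\delta$ for every $\xi$ of range $D$.*

*(b) If the rule is fresh and $(0,\delta)$-PE, and $\xi$ is $(\lambda,D)$-smooth, then*
$$\mathbb EL\le16\,nhK\lambda D^2\delta^2 .$$
*If, in addition, every merged history has probability at least $p_0>0$ under the conforming past policy, then $L=0$ with probability at least $1-8nhK\lambda D\delta/p_0$.*

*(c) If the rule is bootstrapped and $(\varepsilon,\delta)$-PE, and $\xi$ is $(\lambda,D)$-smooth, then*
$$\mathbb EL\le2nhD\delta+2nh^2K\lambda D^2\varepsilon^2 .$$

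Part (a) is the first-order baseline. With $\xi=0$ and $\delta=0$ it is the lossless clustering guarantee of [15]. The improvement lies in (b) and (c).

PROOF. *Fresh rules.* Order the pairs $(t,i)$ lexicographically. Let $\Pi$ contain the policies that respect the clusters at all pairs before $(t,i)$. Let $\Pi'$ contain those that also respect them at $(t,i)$.

Changing agent $i$'s actions from stage $t$ onward alters neither $\varphi^t$ nor any earlier constraint. So agent $i$ is free at stage $t$ in $(\Pi,V)$. Its nodes are its histories $\theta$ of positive probability, and
$$U_\xi(\theta,q)=\sum_\omega b_\theta(\omega)\,\alpha_q(\omega).$$
Here $\omega=(s,\theta_{\ne i})$, and $\alpha_q(\omega)$ is the expected reward from stage $t$ onward when agent $i$ follows $q$ and the others follow $\pi$. The function $\alpha_q$ does not depend on $\theta$, and its values lie in an interval of length $D$.

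Choose a representative $\theta'$ in each cluster. For any member $\theta$,
$$U_\xi(\theta,q_\theta)-U_\xi(\theta,q_{\theta'})\le U_\xi(\theta',q_\theta)-U_\xi(\theta',q_{\theta'})+2D\delta\le2D\delta .$$
The representative's action thus has regret at most $r=2D\delta$ throughout its cluster, and Lemma 5 applies. The $nh$ steps lead from the set of all policies to the conforming ones. Summing over them proves (a) for fresh rules and the first claim of (b).

A step loses value only if $r>0$ and some merged history changes its action, which forces $M_r\ge p_0$. By Lemma 4 and Markov's inequality, this has probability at most $8K\lambda D\delta/p_0$. A union bound completes (b).

*Bootstrapped rules.* A merge now constrains all later stages. For $1\le i\le n+1$, let $\Pi(t,i)$ contain the policies for which $\varphi^t$ conforms and, from stage $t$ onward,

- each agent $j<i$ uses only its stage-$t$ cluster and its later observations;
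- each agent $j\ge i$ uses only its stage-$t$ type and its later observations.

Then $\Pi(0,n+1)$ contains all policies, $\Pi(t,n+1)=\Pi(t+1,1)$, and $\Pi(h-1,n+1)$ is the set of conforming policies. Fix $t\ge1$ and $i\le n$. We bound the cost of passing from $\Pi(t,i)$ to $\Pi(t,i+1)$.

For each conforming $\varphi^t$ and each cluster $c$ of agent $i$ with positive probability, let $\nu_c$ be the belief of a fixed member. For $\theta\in c$, apply Lemma 2 to $b_\theta$ and $\nu_c$ to get $\tilde b_\theta$. Define a surrogate objective $W$ on $\Pi(t,i)$ as follows. The stages before $t$ are evaluated as usual. The remaining stages are evaluated after drawing the stage-$t$ state and types from $P(\theta_i)\,\tilde b_{\theta_i}(s,\theta_{\ne i})$. These distributions do not depend on $\xi$, so $W$ is an objective. For $\xi$ of range $D$,
$$|W_\xi(\pi)-V_\xi(\pi)|\le D\delta\qquad\text{for all }\pi\in\Pi(t,i).\tag{3}$$

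For $t\le\tau\le h$, let $\Pi_\tau\subseteq\Pi(t,i)$ contain the policies in which agent $i$'s actions at stages $t,\dots,\tau-1$ depend on its stage-$t$ type only through its cluster. Thus $\Pi_t=\Pi(t,i)$ and $\Pi_h=\Pi(t,i+1)$.

For $\tau<h$, agent $i$ is free at stage $\tau$ in $(\Pi_\tau,W)$. Its nodes are the pairs $(\theta,w)$ of positive surrogate probability, where $w$ lists its observations at stages $t+1,\dots,\tau$. Let $\omega$ consist of the stage-$\tau$ state, the other agents' stage-$t$ types, and their observations since then. As before, $U_\xi((\theta,w),q)$ is the posterior expectation of a function $\alpha_q(\omega)$ that is the same for all nodes.

All members of $c$ act alike at stages $t,\dots,\tau-1$. Hence a single nonnegative linear map, determined by $c$, $w$ and the policy, sends each $\tilde b_\theta$ with $\theta\in c$ to its unnormalized posterior over $\omega$. Apply the same map to $\nu_c$. There are two cases.

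- The image is zero. Then $(\theta,w)$ has surrogate probability zero for all $\theta\in c$. Giving these pairs a common action does not affect $W$.
- The image normalizes to a distribution $\nu_{c,w}$. By Lemma 1, every $(\theta,w)$ with $\theta\in c$ is a node, and its posterior is within total variation $\varepsilon/2$ of $\nu_{c,w}$. Take a best continuation for $\nu_{c,w}$. By the comparison used for fresh rules, its first action has regret at most $D\varepsilon$ at all these nodes.

Lemma 5 therefore applies to $\Pi_{\tau+1}\subseteq\Pi_\tau$ with $r=D\varepsilon$. Summing over $\tau$ and using (3) at both ends, the pair $(t,i)$ costs at most
$$2D\delta+4(h-t)K\lambda D^2\varepsilon^2$$
in expectation. Summing over $i$ and $1\le t<h$ gives (c). If $\varepsilon=0$, then $r=0$, so the pair costs at most $2D\delta$ for every $\xi$ of range $D$. This completes (a). □

We can now give a guarantee for the KL test proposed in [15].

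**Corollary 7 (KL clustering).** *Let $\xi$ be $(\lambda,D)$-smooth. Suppose that a fixed rule merges two types only if the KL divergence between their beliefs is at most $\kappa$. Then*
$$\mathbb EL\le8\,nhK\lambda D^2\kappa\quad\text{for a fresh rule,}$$
$$\mathbb EL\le2nhD\left[\kappa+2(hK\lambda D)^{1/3}\kappa^{2/3}\right]\quad\text{for a bootstrapped rule.}$$

PROOF. For the first bound, use Theorem 6(b) with $\delta^2=\kappa/2$, by Pinsker's inequality. For the second, use Lemma 3 and Theorem 6(c) with $\varepsilon^3=\kappa/(hK\lambda D)$. The case $\kappa=0$ is covered by Theorem 6(a). □

## 5. LOSSY GMAA\*-CLUSTER

The algorithm GMAA\*-Cluster [15] searches over past policies and clusters the types of each Bayesian game it builds. If its equality test is replaced by a clustering rule, it searches the conforming policies. One adjustment is needed. Merged types may now have different values, so their heuristic payoffs should be averaged with their probabilities, not replaced by their minimum. With the underlying MDP's value as the heuristic, the search then returns a best conforming policy, and its loss is $L$.

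The cost of a Bayesian game is exponential in the number of clusters, so a larger admissible threshold matters. Suppose that an agent's beliefs lie in an affine space of dimension $d$. The usual volume argument splits them into at most $(1+4/\delta)^d$ sets of total variation diameter $\delta$. With $d$ and the other parameters fixed, the first-order bound reaches loss $\gamma$ with $O(\gamma^{-d})$ clusters. For smoothed rewards and fresh rules, $O(\gamma^{-d/2})$ clusters suffice for expected loss $\gamma$.

A planner may also wish to choose its rule after seeing the rewards. The quadratic rate survives, with a larger constant. Define
$$\chi_k(\xi)=\sup_{z>0}\frac{\Delta_{k,z}V^*(\xi)}{z^2},\qquad\Gamma(\xi)=\sum_{k\in I}\sqrt{\chi_k(\xi)} .$$
These quantities depend only on the unclustered problem.

**Theorem 8 (All rules at once).** *Let $\xi$ have range $D$, with $\Gamma=\Gamma(\xi)<\infty$. Every fresh $(0,\delta)$-PE rule has $L\le32(\Gamma D\delta)^2$, and every bootstrapped $(\varepsilon,0)$-PE rule has $L\le8(h\Gamma D\varepsilon)^2$. If $\xi$ is $(\lambda,D)$-smooth and $0<\beta<1$, then $\Gamma\le4nhK\sqrt\lambda/\beta$ with probability at least $1-\beta$.*

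The proof is in the appendix.

## 6. TIGHTNESS

We first show that the quadratic bounds have the right dependence on all their parameters. We then show that the slower rates for bootstrapped rules are real. In both constructions the state includes a clock, so the base model is stationary.

### 6.1 The quadratic bounds

**Proposition 9.** *There is an absolute constant $c_0>0$ with the following property. Let $n,K\ge1$, $h\ge3$ and $\lambda D\ge4nh$. For all sufficiently small $\varepsilon>0$, there are Dec-POMDPs with $(\lambda,D)$-smooth bonuses and $(\varepsilon,0)$-PE rules such that*
$$\mathbb EL\ge c_0\,nhK\lambda D^2\varepsilon^2\ \text{ (fresh)},\qquad \mathbb EL\ge c_0\,nh^2K\lambda D^2\varepsilon^2\ \text{ (bootstrapped)}.$$
*Merged beliefs are within total variation $\varepsilon/2$ and KL divergence $\varepsilon^2/2$.*

In the construction, the team must place one bet on a hidden sign and has many opportunities to do so. The best opportunities for the two signs often have almost equal bonuses, and a weak signal then becomes useful. Thus, in this parameter range, the expectation bound of Theorem 6(b), its KL form, and Theorem 6(c) with $\delta=0$ are tight up to absolute constants. Under a likelihood ratio threshold, the best possible guarantee for bootstrapping is worse than for reclustering by a factor of order $h$.

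### 6.2 The price of bootstrapping

**Proposition 10.** *Fix $n=2$, $h=3$, $K=1$, $\lambda=4$ and $D=8$. For all sufficiently small $\kappa>0$, there is a Dec-POMDP with $(\lambda,D)$-smooth bonuses and a bootstrapped rule with KL threshold $\kappa$ such that $L\ge\kappa^{2/3}/41$ almost surely. Likewise, for all sufficiently small $\delta>0$, there is one with total variation threshold $\delta$ and $L\ge\delta/3$ almost surely.*

Here a signal is useful only on a rare event that is revealed after the merge. The second agent's optimal policy shifts with the first agent's bonus in just such a way that the first agent stays nearly indifferent on that event. Smoothing cannot remove this tie. Together with Corollary 7, the example confirms the suspicion about bootstrapping in [15]: under a KL threshold it worsens the exponent itself.

### 6.3 Discussion

Some smoothing is necessary. Let an agent guess a uniform sign $Z$ for the reward $\text{guess}\cdot Z$, after a signal that is correct with probability $(1+u)/2$. Merging the two signals loses $u$. Their beliefs are at total variation $u$, with log-likelihood ratio $\Theta(u)$ and KL divergence $\Theta(u^2)$ as $u\to0$. Together with Theorem 6(a), this gives the worst-case column of the table in Section 1.

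The bonuses must also vary with the stage. Otherwise, let the guess be expressed by the order in which two actions are played, and penalize all other patterns. Both guesses then collect the same bonus, and the loss is again $u$.

Our faster rates compare clustered and unclustered planning in the same perturbed problem. They do not improve the guarantee for a fixed adversarial reward. The bound in Theorem 6(b) is smaller than the first-order one when $8K\lambda D\delta<1$. For the $\kappa^{2/3}$ bound we have proved only that the exponent is optimal, and not the dependence on the other parameters.

## 7. CONCLUSIONS

We extended lossless clustering from equal beliefs to nearby ones, with optimal rates under smoothed rewards. Convexity of the optimal value in the action bonuses limits the probability of near ties, however many histories there are. As a result, reclustering has only second-order expected loss. Bootstrapping keeps this order under a likelihood ratio test, drops to $\kappa^{2/3}$ under a KL test, and is of first order under a total variation test. How much these guarantees save on benchmark problems remains to be measured.

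## APPENDIX

PROOF OF LEMMA 1. A nonnegative linear map preserves the two inequalities, and normalization only changes $l$. For distributions, the ratio $f=b/\nu$ has $\nu$-mean one and lies in $[l,u]$, where $u=le^{2\varepsilon}$. The case $\varepsilon=0$ is immediate. Otherwise, convexity and $ul+1\ge2\sqrt{ul}$ give
$$\mathrm{TV}(b,\nu)=\mathbb E_\nu(f-1)_+\le\frac{(u-1)(1-l)}{u-l}\le\frac{(\sqrt u-\sqrt l)^2}{u-l}=\tanh\frac\varepsilon2\le\frac\varepsilon2 .\qquad\square$$

PROOF OF LEMMA 2. Clip $b$ pointwise to $[e^{-\varepsilon}\nu,e^\varepsilon\nu]$ and call the result $\hat b$. Apply the criterion to the events $\{b>e^\varepsilon\nu\}$ and $\{\nu>e^\varepsilon b\}$. This shows that the removed mass $d_-$ and the added mass $d_+$ are each at most $\delta$.

Put $N=1-d_-+d_+\ge e^{-\varepsilon}$ and $\tilde b=\hat b/N$. This distribution is $\varepsilon$-proportional to $\nu$, and
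$$1-\mathrm{TV}(b,\tilde b)=\sum\min(b,\tilde b)\ge\frac{1-d_-}{\max(1,N)} .$$
The last expression is $1-d_-$ if $N\le1$ and $1-d_+/N$ otherwise. Both are at least $1-\delta$. □

PROOF OF LEMMA 3. For $c=e^\varepsilon$ we have, pointwise,
$$c(\sqrt b-\sqrt\nu)^2-(c-1)(b-c\nu)=(\sqrt b-c\sqrt\nu)^2\ge0 .$$
By the standard inequality $\sum(\sqrt b-\sqrt\nu)^2\le\mathrm{KL}(b\|\nu)$, it follows that
$$\sum(b-c\nu)_+\le\frac{c}{c-1}\,\kappa\le\kappa+\frac\kappa\varepsilon .$$
The sum $\sum(\sqrt b-\sqrt\nu)^2$ is symmetric, so the same holds with $b$ and $\nu$ exchanged. □

PROOF OF THEOREM 8. Fix $\xi$ and a rule, and follow the steps in the proof of Theorem 6. In the bootstrapped case $\delta=0$, so $W=V$ there too. We may therefore use (1) with $G=V^*$ at every step. If $r=0$ nothing is lost, so assume $r>0$.

Let $\gamma=V^*(\xi)-F(\xi)$ be the loss before a step, and let $\gamma'$ be the loss after it. For any $\chi>\chi_k$, take $z=2r+\sqrt{2\gamma/\chi}$. Then $z-r\ge z/2$, and (1) gives
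$$M_{r,k}\le2\chi z+4\gamma/z\le4\chi r+4\sqrt{2\gamma\chi}.$$
Let $\chi\downarrow\chi_k$. By Lemma 5,
$$\gamma'\le\gamma+\sum_k\left(4\chi_kr^2+4r\sqrt{2\gamma\chi_k}\right)\le\Big(\sqrt\gamma+2\sqrt2\,r\sum_k\sqrt{\chi_k}\Big)^2,$$
where $k$ ranges over the indices of this step. For a fresh rule, $r=2D\delta$ and each index occurs in one step. For a bootstrapped rule, $r=D\varepsilon$ and each index occurs in at most $h$ steps. Adding the increments of $\sqrt\gamma$ gives both bounds on $L$.

The last claim follows by the argument for the Hardy–Littlewood maximal inequality. Fix all entries except $x=\xi_k$. Use (2) for $V^*$, and let $\mu$ be the measure with mass $c_j$ at $x_j$. Then $\Delta_{k,z}V^*\le z\,\mu((x-z,x+z))$. So if $\chi_k>y$, then $x$ lies in an open interval $J$ with $|J|<2\mu(J)/y$.

The set $\{x:\chi_k>y\}$ is open. Any compact subset of it is covered by finitely many such intervals, with no point in more than two of them. Since $\mu(\mathbb R)\le1$, the set has Lebesgue measure at most $4/y$. Therefore
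$$\mathbb E\sqrt{\chi_k}\le\int_0^\infty\min(1,4\lambda/u^2)\,du=4\sqrt\lambda .$$
Hence $\mathbb E\Gamma\le4nhK\sqrt\lambda$, and Markov's inequality finishes the proof. □

PROOF OF PROPOSITION 9. Put $H=\lfloor h/3\rfloor$, $N=nKH$, $\eta=1/\lambda$, $B=D/4$ and $u=\tanh(\varepsilon/2)$. Let $\ell=1$ in the fresh case and $\ell=H$ in the bootstrapped case.

*The model.* The state contains a fixed uniform sign $Z$. At stages $1,\dots,\ell$, each agent receives a sign that equals $Z$ with probability $(1+u)/2$, independently given $Z$. Each agent has $K$ non-default actions, called *bets*. The state records the bets, and every agent observes whether any has been placed so far. The only base reward comes at the last stage. It is

- $BZ$ if the run contains exactly one bet, placed in the early window $H,\dots,2H-1$;
- $-BZ$ if it contains exactly one bet, placed in the late window $2H,\dots,3H-1$;
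- $-2B$ otherwise.

Default bonuses are zero, and the others are independent and uniform on $[0,\eta]$. Since $nh\eta\le B$, the total reward from any stage onward lies in $[-2B,2B]$. The bonuses are thus $(\lambda,D)$-smooth.

*The rule.* Merge all of an agent's types of positive probability at every stage. Conforming policies are then open-loop. Two merged types differ only in one signal, and their beliefs are $P(\omega)(1\pm uZ)$, where $\omega=(s,\theta_{\ne i})$. These beliefs are $(\varepsilon,0)$-PE, with total variation $u\le\varepsilon/2$ and KL divergence $u\varepsilon\le\varepsilon^2/2$.

*The loss.* Let $X$ and $Y$ be the largest bonuses in the early and late windows. They are independent, and each is a maximum of $N$ uniform variables. The best conforming value is $\max(X,Y)$.

Without clustering, the owner of the best early bet can compute $m=\mathbb E[Z\mid\text{its signals}]$ and bet exactly when $X+Bm\ge Y-Bm$. If it declines, the best late bet is placed. Since $m$ is symmetric, this policy has value
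$$\mathbb E_m\max(X+Bm,\,Y-Bm)=\tfrac12(X+Y)+\mathbb E_m\max\big(\tfrac12|X-Y|,\,B|m|\big).$$
With $y=B\,\mathbb E|m|$, we obtain $L\ge(y-\frac12|X-Y|)_+$.

For small $\varepsilon$ we have $y\le\eta/N$. Each of $X$ and $Y$ lies in $[\eta-\eta/N,\eta]$ with probability at least $1-1/e$. Divide this interval into at most $2\eta/(Ny)$ pieces of length at most $y$. By Cauchy–Schwarz, $X$ and $Y$ fall in the same piece with probability at least $(1-1/e)^2N\lambda y/2\ge N\lambda y/6$. Hence
$$\mathbb EL\ge N\lambda y^2/12 .$$

Finally, let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs with sum $S$. For fixed $\ell$,
$$\mathbb E|m|=\tfrac12\,\mathbb E\Big|\prod_j(1+u\sigma_j)-\prod_j(1-u\sigma_j)\Big|=u\,\mathbb E|S|+O(u^3).$$
Hölder's inequality gives $(\mathbb E|S|)^2\ge(\mathbb ES^2)^3/\mathbb ES^4\ge\ell/3$. Since $H\ge h/5$ and $u\sim\varepsilon/2$, both bounds follow. □

PROOF OF PROPOSITION 10. Let $0<\rho\le1/100$ and $0<u\le1$. Put $q=(3+\rho)/4$ and $g=2q/(1-\rho)$. Then $g\le1.53$ and $g^2/(2q)\le2$.

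*The model.* The state contains five independent variables that never change: uniform signs $Z$ and $C$, a bit $J$ with $P(J=1)=\rho$, and costs $Y_1,Y_2$ uniform on $[-\frac12,\frac12]$. We discretize the costs below.

At stage 1, agent 1 observes a sign $\sigma$ with probability $(1+u\sigma ZJ)/2$, and agent 2 observes nothing. At stage 2, agent 1 observes $(J,Y_1)$ and agent 2 observes $(C,Y_2)$. The actions are $0$ (default) and $1$. The only base reward is at stage 2:
$$-Y_2a_2+(1-J)\big[-Y_1a_1+\tfrac12(a_1-\tfrac12)Ca_2\big]+J\,a_1(Z-gCa_2).$$
Default bonuses are zero, and the others are independent and uniform on $[-\frac18,\frac18]$. They are $(4,8)$-smooth.

The rule merges the two values of $\sigma$ at stage 1 and nothing else. Their beliefs have total variation $\rho u$. For $u\le\frac12$, their KL divergence in either direction is $\rho u\ln\frac{1+u}{1-u}\le4\rho u^2$.

*The loss.* Actions at stages 0 and 1 only collect bonuses, which conforming policies do equally well. Let $\xi_1,\xi_2$ be the stage-2 bonuses, and define
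$$x=\mathbb E[a_1|J=0]-\tfrac12,\quad w=\mathbb E[a_1|J=1],\quad v=\mathbb E[a_1Z|J=1],$$
$$y=\mathbb E[Ca_2],\quad\bar y=\mathbb E[a_2]-\tfrac12 .$$
Playing $1$ with probability $\frac12+x$ has least expected cost $x^2/2-1/8$, attained by a threshold on the cost. Agent 2 plays $1$ with probability $\frac12+\bar y\pm y$ when $C=\pm1$. Its observation is independent of $(Z,J,\sigma,Y_1)$. So, up to a term that does not depend on the policy, the best value with these statistics is
$$(1-\rho)\Big(\xi_1x+\frac{xy}2-\frac{x^2}2\Big)+\xi_2\bar y-\frac{\bar y^2+y^2}2+\rho w(\xi_1-gy)+\rho v .$$
For fixed $w$ and $v$, this concave quadratic is maximized at
$$\bar y=\xi_2,\qquad y=\frac{(1-\rho)\xi_1/2-\rho wg}{q},\qquad x=\xi_1+\frac y2 .$$
This point is feasible, because $|y|,|\bar y|\le\frac18$ and $|x|\le\frac3{16}$. On substitution, the terms in $w\xi_1$ cancel by the choice of $g$. What remains is a function of $\xi$ alone, plus
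$$\frac{g^2}{2q}\rho^2w^2+\rho v .$$
A conforming policy has $v=0$, so for it this expression is at most $2\rho^2$. Without clustering, agent 1 can play $1$ on $J=1$ exactly when $\sigma=+1$, which gives $v=u/2$. Thus $L\ge\rho u/2-2\rho^2$ for every draw of the bonuses.

*Discretization.* In the reward, round each cost to the midpoint of one of $M\ge2/\rho^2$ equal cells. Both optimal values change by at most $1/M$. The position of a cost within its cell is now independent private randomness, which cannot raise either optimum, so it can be deleted. The resulting finite Dec-POMDP has
$$L\ge\rho u/2-3\rho^2 .$$
Taking $u=8\rho$ and $\kappa=256\rho^3$ gives $L\ge\rho^2\ge\kappa^{2/3}/41$. Taking $u=1$ and $\delta=\rho$ gives $L\ge\delta/3$. □
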